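# Supports of Riesz distributions on homogeneous cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the support of the Riesz distribution $R_\chi$ on the homogeneous cone of a Vinberg algebra in two situations. First, for every such cone and every $\chi$ for which $R_\chi$ is a positive measure, the support is cut out of the closed cone by one rank inequality for each index. It follows that the closures of the triangular orbits form a lattice and that the Gindikin set is stable under the coordinatewise minimum. Second, for the algebras of real, complex or quaternionic matrices defined by a partially ordered set whose intervals are chains, we treat every complex multiplier $\chi$. The support is then a union of orbit closures, given by flows of partitions along the Hasse diagram. It need not be the closure of a single orbit, and it can encode the nonvanishing of Littlewood–Richardson coefficients. An example shows that, for general Vinberg algebras, the support is not determined by the order, the dimensions and $\chi$.

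Key words: Homogeneous cone; Vinberg algebra; Riesz distribution; Gindikin set; support; Jack polynomial.

## 1. Introduction

On the cone of real positive definite matrices of order $r$, the function $(\det\theta)^{-k/2}$, with $k\in\{0,\dots,r-1\}$, is the Laplace transform of a measure whose support is the set of positive semidefinite matrices of rank at most $k$ (see Faraut and Korányi (1994), Chapter VII). This measure generates a family of singular Wishart laws. On the Lorentz cone, Riesz (1949) used the same shrinking of the support to explain Huygens' principle. Gindikin (1964) attached a distribution $R_\chi$ to every homogeneous cone and every complex multiplier $\chi$, and Gindikin (1975) found the set $\Xi$ of multipliers for which it is positive. Vainberg and Gindikin (1967) obtained from these distributions fundamental solutions with supports of high codimension.

Ishi (2000) decomposed the closed cone into orbits of the triangular group. He showed that each positive $R_\chi$ is carried by one orbit, and he attached to each orbit a family of complex multipliers for which $R_\chi$ is supported in its closure. The basic relative invariants of Ishi (2001) describe the multipliers for which the support is the origin, and they give an algebraic description of the closed cone. The faces of the cone were studied by Gouveia, Ito and Lourenço (2025). On the statistical side, Hassairi and Lajmi (2001) introduced the Riesz exponential families on symmetric cones. Boutouria and Hassairi (2009) considered them on the cone of a Vinberg algebra, stressing the role of a partial order on the indices. They defined strict and large principal minors, and they decomposed $R_\chi$ according to the minimal elements of the order and the elements where it merges.

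We ask how this partial order governs the support of $R_\chi$. For a positive measure, the question is which orbits lie in the closure of a given one. For a general multiplier, one also has to find which orbits occur. We are not aware of an answer to either question for nonsymmetric cones.

We first replace the principal minors by ranks. For any homogeneous cone and any $\chi=(\lambda_j)\in\Xi$, we prove that the support consists of the points of the closed cone whose $j$th large principal rank is at most $\lceil2\lambda_j\rceil$ for every $j$. We deduce that $\Xi$ contains the minimum of any two of its elements, and that this operation corresponds to the intersection of the supports.

Our main result, Theorem 4.1, covers all complex multipliers. It applies to the Vinberg algebras of matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, for every partial order which defines such an algebra. A partition is passed upwards along each edge of the Hasse diagram. At each vertex it is modified by a rule akin to the row insertion of Schensted (1961). Where the order branches or merges, partitions split or combine as in a product of Jack polynomials. These last operations, which do not arise for a total order, produce supports with many components and bring in the Littlewood–Richardson coefficients. We do not determine the support of a nonpositive $R_\chi$ for an arbitrary Vinberg algebra. We show that it then depends on the multiplication itself, so that no rule using only the order, the dimensions and $\chi$ can exist.

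## 2. Vinberg algebras and Riesz distributions

This section fixes the notation and recalls the results on which we rely. Details are in Vinberg (1963) and Andersson and Wojnar (2004).

Let $(I,\preceq)$ be a finite partially ordered set. We put $I_{\preceq j}=\{k:k\preceq j\}$ and $I_{j\preceq}=\{k:j\preceq k\}$, and we define $I_{\prec j}$ and $I_{j\prec}$ similarly. Let $\mathcal A=\bigoplus_{i,j}\mathcal A_{ij}$ be a Vinberg algebra on $I$. Thus $\mathcal A_{ii}=\mathbb R$, $\mathcal A_{ij}=0$ when $i$ and $j$ are incomparable, and $n_{ij}=\dim\mathcal A_{ij}>0$ for $j\prec i$. Let $\mathcal H$ be the space of Hermitian elements, $\mathcal T=\bigoplus_{j\preceq i}\mathcal A_{ij}$, and $\mathcal T^+$ the group of elements of $\mathcal T$ with positive diagonal. The form $\|A\|^2=\operatorname{tr}(AA^*)$ is positive definite, and
$$\operatorname{tr}(AB)=\operatorname{tr}(BA),\quad \operatorname{tr}(A(BC))=\operatorname{tr}((AB)C),\quad (ST)U=S(TU),\quad T(UU^*)=(TU)U^* \tag{1}$$
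for $A,B,C\in\mathcal A$ and $S,T,U\in\mathcal T$. The homogeneous cone and its dual, for the pairing $\operatorname{tr}(\theta X)$, are
$$\mathcal P=\{TT^*:T\in\mathcal T^+\},\qquad \mathcal P^*=\{T^*T:T\in\mathcal T^+\}.$$

For a multiplier $\chi=(\lambda_j)\in\mathbb C^I$ and $\theta=T^*T\in\mathcal P^*$, put
$$L_\chi(\theta)=\prod_{j\in I}t_{jj}^{-2\lambda_j}.$$
This is the generalized power $\Delta_\chi(\theta^{-1})$. For $\psi:I\to\{0,1\}$, let $e_\psi$ be the diagonal element with entries $\psi(j)$, and set
$$O_\psi=\{(Te_\psi)(Te_\psi)^*:T\in\mathcal T^+\},\qquad n_j^\psi=\sum_{k\prec j}\psi(k)n_{jk},$$
$$\Xi(\psi)=\{\chi\in\mathbb R^I:\ 2\lambda_j>n_j^\psi\text{ if }\psi(j)=1,\ \ 2\lambda_j=n_j^\psi\text{ if }\psi(j)=0\}.$$
The Gindikin set $\Xi$ is the union of the $\Xi(\psi)$.

**Theorem 2.1** (Gindikin (1964, 1975), Ishi (2000)).

*i) The closure $\overline{\mathcal P}$ is the disjoint union of the $\mathcal T^+$-orbits $O_\psi$.*

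*ii) For each $\chi\in\mathbb C^I$ there is a tempered distribution $R_\chi$, supported in $\overline{\mathcal P}$, with Laplace transform $L_\chi$. It is an entire function of $\chi$.*

*iii) $R_\chi$ is a positive measure if and only if $\chi\in\Xi$. For $\chi\in\Xi(\psi)$, its support is $\overline{O_\psi}$.*

## 3. Supports of Riesz measures

In this section the Vinberg algebra is arbitrary.

### 3.1 Principal ranks

For $j\in I$, let $W_{\preceq j}=\bigoplus_{k\preceq j}\mathcal A_{jk}$ and $W_{\prec j}=\bigoplus_{k\prec j}\mathcal A_{jk}$.

**Definition 3.1.** The *large* and *strict principal ranks* $\rho_{\preceq j}(X)$ and $\rho_{\prec j}(X)$ of $X\in\mathcal H$ are the ranks of the real quadratic form $w\mapsto\operatorname{tr}((w^*w)X)$ on $W_{\preceq j}$ and on $W_{\prec j}$.

Up to duality, these forms come from the basic quadratic maps of Graczyk and Ishi (2014). Both ranks are lower semicontinuous functions of $X$.

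**Lemma 3.1.** *If $X\in O_\psi$, then $\rho_{\prec j}(X)=n_j^\psi$ and $\rho_{\preceq j}(X)=\psi(j)+n_j^\psi$.*

**Proof.** Write $X=UU^*$ with $U=Te_\psi$. By (1),
$$\operatorname{tr}((w^*w)X)=\operatorname{tr}\big(w^*((wU)U^*)\big)=\|wU\|^2=\|(wT)e_\psi\|^2.$$
The map $w\mapsto wT$ is a linear bijection of $W_{\prec j}$ and of $W_{\preceq j}$. The two ranks are therefore the dimensions of $W_{\prec j}e_\psi$ and $W_{\preceq j}e_\psi$. $\square$

### 3.2 Closures of the orbits

**Theorem 3.2.** *For every $\chi\in\Xi$,*
$$\operatorname{supp}R_\chi=\{X\in\overline{\mathcal P}:\ \rho_{\preceq j}(X)\le\lceil2\lambda_j\rceil\ \text{ for all }j\in I\}.$$

**Proof.** Let $\chi\in\Xi(\psi)$. Replacing each $\lambda_j$ by $\lceil2\lambda_j\rceil/2$ keeps $\chi$ in $\Xi(\psi)$, so we may assume that the $2\lambda_j$ are integers. The inequalities hold on $O_\psi$ by Lemma 3.1, and hence on $\overline{O_\psi}$.

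Conversely, let $\omega:I\to\{0,1\}$ satisfy
$$\omega(j)+n_j^\omega\le2\lambda_j\qquad(j\in I).\tag{2}$$
We prove that $O_\omega\subset\operatorname{supp}R_\chi$, by induction on the nonnegative integer $\sum_j2\lambda_j$. This is clear if $\omega=\psi$. Otherwise let $k$ be minimal among the indices where $\omega$ and $\psi$ differ. Then $n_k^\omega=n_k^\psi$. If $\psi(k)$ were $0$, we would have $\omega(k)+n_k^\omega=1+2\lambda_k$, contrary to (2). So $\psi(k)=1$ and $\omega(k)=0$.

Let $\chi'$ be obtained from $\chi$ by lowering $\lambda_k$ to $n_k^\psi/2$. It is a limit of points of $\Xi(\psi)$. By Theorem 2.1, $R_{\chi'}$ is a limit of positive measures supported in $\overline{O_\psi}$. Hence $\chi'\in\Xi$ and $\operatorname{supp}R_{\chi'}\subset\operatorname{supp}R_\chi$. Since (2) still holds for $\chi'$, the induction hypothesis gives $O_\omega\subset\operatorname{supp}R_{\chi'}$. $\square$

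**Corollary 3.3.**

*i) $O_\omega\subset\overline{O_\psi}$ if and only if $\omega(j)+n_j^\omega\le\psi(j)+n_j^\psi$ for all $j$.*

*ii) If $\chi,\chi'\in\Xi$, then their coordinatewise minimum $\chi\wedge\chi'$ is in $\Xi$, and*
$$\operatorname{supp}R_{\chi\wedge\chi'}=\operatorname{supp}R_\chi\cap\operatorname{supp}R_{\chi'}.$$
*In particular, the intersection of two orbit closures is an orbit closure, and the orbit closures form a lattice.*

**Proof.** For i), apply Theorem 3.2 with $2\lambda_j=\psi(j)+n_j^\psi$.

For ii), let $\chi\in\Xi(\psi)$ and $\nu_j=\min(\lambda_j,\lambda_j')$. Define $\omega$ from the minimal elements upwards, by $\omega(j)=1$ if $2\nu_j>n_j^\omega$ and $\omega(j)=0$ otherwise. To obtain $\chi\wedge\chi'\in\Xi(\omega)$, we must show that $2\nu_j\ge n_j^\omega$ for all $j$.

Suppose that this holds at every $k\prec j$. Then $\omega(k)+n_k^\omega\le\lceil2\lambda_k\rceil$ for $k\prec j$. We work in the Vinberg subalgebra indexed by $I_{\preceq j}$, and we replace $\lambda_j$ in $\chi$ by a large number. The resulting multiplier is in $\Xi(\tilde\psi)$, where $\tilde\psi=\psi$ on $I_{\prec j}$. Theorem 3.2 gives $O_\omega\subset\overline{O_{\tilde\psi}}$ in this subalgebra. Comparing the strict ranks at $j$, we get $n_j^\omega\le n_j^\psi\le2\lambda_j$. In the same way $n_j^\omega\le2\lambda_j'$.

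The formula for the supports now follows from Theorem 3.2. Finally, a finite ordered set with meets and a largest element is a lattice. $\square$

## 4. Supports of Riesz distributions

### 4.1 Vinberg algebras of matrices

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, and let $d=\dim_{\mathbb R}\mathbb F$. In this section, $\mathcal A$ is the space of $I\times I$ matrices over $\mathbb F$ with real diagonal and with zeros at incomparable pairs. Its multiplication is the matrix product followed by the orthogonal projection $\operatorname{pr}$ onto $\mathcal A$. The last identity in (1) holds exactly when every interval $\{k:i\preceq k\preceq j\}$ is a chain. We assume this from now on. Then $\mathcal A$ is a Vinberg algebra with all $n_{ij}=d$.

We write $i\lessdot j$ when $j$ covers $i$. The submatrices of $\theta$ indexed by $I_{i\preceq}$ and $I_{i\prec}$ are denoted by $\theta_{i\preceq}$ and $\theta_{i\prec}$. Over $\mathbb H$, $\det$ is the Jordan (Moore) determinant.

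The assumption on intervals has two consequences. First, $\theta_{i\prec}$ is block diagonal, with blocks $\theta_{j\preceq}$ for $i\lessdot j$. Second, if $\theta=T^*T$ in $\mathcal A$, then $\theta_{i\preceq}=T_{i\preceq}^*T_{i\preceq}$ as an ordinary matrix product. Therefore
$$\det\theta_{i\preceq}=\prod_{j\succeq i}t_{jj}^2,\qquad L_\chi(\theta)=\prod_{i\in I}\left(\frac{\det\theta_{i\preceq}}{\det\theta_{i\prec}}\right)^{-\lambda_i}.\tag{3}$$

### 4.2 Flows of partitions

A partition $m=(m_1\ge m_2\ge\cdots)$ has size $|m|$ and $\ell(m)$ nonzero parts. We put $m_0=+\infty$. We write $\kappa\le m$ if $\kappa_j\le m_j$ for all $j\geq 1$.

Let $J_m$ be the Jack symmetric function with parameter $2/d$. For $d=1$ it is the zonal polynomial, and for $d=2$ it is a multiple of the Schur function. We denote by
$$\kappa^1\times\cdots\times\kappa^c$$
the set of partitions $m$ such that $J_m$ has a nonzero coefficient in $J_{\kappa^1}\cdots J_{\kappa^c}$. The empty product is $\{0\}$. The operation extends to sets of partitions by taking unions.

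**Definition 4.1.** Let $m$ be a partition and $\sigma\in\mathbb C$, and put $a_j=jd/2-\sigma$ for $j\ge0$. There is at most one $j\ge0$ such that
$$a_j\in\mathbb Z\quad\text{and}\quad m_{j+1}\le a_j<m_j.\tag{4}$$
We define a number $\varepsilon(m,\sigma)$ and a partition $m\leftarrow\sigma$ as follows.

- If (4) holds with $j=0$, then $\varepsilon=0$ and $m\leftarrow\sigma=(a_0,m_1,m_2,\dots)$.
- If (4) holds with $j\ge1$, then $\varepsilon=1$ and $m\leftarrow\sigma$ is obtained from $m$ by lowering $m_j$ to $a_j$.
- Otherwise, $\varepsilon=1$ and $m\leftarrow\sigma=m$.

**Definition 4.2.** Let $\chi\in\mathbb C^I$. A *$\chi$-flow* consists of a map $\psi:I\to\{0,1\}$, called its *type*, a partition $m^j$ for each $j\in I$, and a partition $\kappa^{ij}$ for each pair $i\lessdot j$. With $\sigma_j=\lambda_j-n_j^\psi/2$, they must satisfy, for every $j$:

(a) $m^j$ belongs to the product of the $\kappa^{ij}$, $i\lessdot j$;

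(b) $\psi(j)=\varepsilon(m^j,\sigma_j)$;

(c) the product of the $\kappa^{jk}$, $j\lessdot k$, contains a partition $\mu\le(m^j\leftarrow\sigma_j)$.

The flows are constructed from the minimal elements upwards, and there are finitely many of them. We can now state the main result.

**Theorem 4.1.** *Let $\mathcal A$ be the Vinberg algebra of matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$ defined by a finite partially ordered set whose intervals are chains. For every $\chi\in\mathbb C^I$,*
$$\operatorname{supp}R_\chi=\bigcup_\psi\overline{O_\psi},$$
*where $\psi$ runs over the types of the $\chi$-flows.*

Each $\overline{O_\psi}$ is described by the rank inequalities of Section 3.

**Example 4.1.** Take a finite graph without isolated vertices. Let $I$ consist of its edges and vertices, with $e\prec u$ when $u$ is an end of $e$. Put $\lambda_e=-1$ and $\lambda_u=1-\deg u$. In a flow, each edge $e$ has $\psi(e)=0$ and sends the partition $(1)$ to at most one of its ends. A vertex $u$ has $\psi(u)=1$ exactly when $m^u=(\deg u)$, and this is possible exactly when it receives $(1)$ from all its edges. So the support consists of the nonnegative diagonal matrices whose nonzero entries are indexed by an independent set of vertices. It has one maximal orbit for each maximal independent set.

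The proof of Theorem 4.1 uses two lemmas on polynomials and a proposition which removes one element of $I$.

### 4.3 Polynomials on Hermitian matrices

Let $H_n$ be the space of Hermitian matrices of order $n$ over $\mathbb F$, on which $G_n=GL(n,\mathbb F)$ acts by congruence. Let $\delta_k$ be the determinant of the lower right block of order $k$. For $z\ge\ell(m)$, put $D_m=\prod_{k=1}^z\delta_k^{m_k-m_{k+1}}$ on $H_z$.

Let $V_m(n)$ be the complex span of the polynomials $X\mapsto D_m(b^*Xb)$ on $H_n$, with $b\in\mathbb F^{n\times z}$. It does not depend on $z$, and it is zero if $\ell(m)>n$. For a set $A$ of partitions, put $V_A=\sum_{m\in A}V_m$. We write $V_{\le m}$ when $A=\{\kappa:\kappa\le m\}$.

We use the following known facts. For the first three, see Faraut and Korányi (1994), Chapter XI, and Macdonald (1995), Chapter VII. The fourth is the Pieri rule of Stanley (1989).

**(P1)** The space of polynomials on $H_n$ is the direct sum of the $V_m(n)$ with $\ell(m)\le n$. These are irreducible, pairwise inequivalent $G_n$-modules, orthogonal for the Fischer inner product.

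**(P2)** The reproducing kernel $K_m$ of $V_m(n)$ satisfies $K_m(gXg^*,Y)=K_m(X,g^*Yg)$. Moreover, $K_m(X,1)$ is a positive multiple of $J_m$ evaluated at the eigenvalues of $X$.

**(P3)** For $\sigma>(n-1)d/2$, let $r^n_\sigma$ be the measure on $H_n$ with Laplace transform $(\det\theta)^{-\sigma}$. If $P\in V_m(n)$, the Laplace transform of $P\,r_\sigma^n$ is
$$[\sigma]_m(\det\theta)^{-\sigma}P(\theta^{-1}),\qquad [\sigma]_m=\prod_{j\ge1}\big(\sigma-(j-1)d/2\big)_{m_j},$$
where $(x)_k=x(x+1)\cdots(x+k-1)$.

**(P4)** We have $\mu\in\kappa\times(k)$ if and only if $|\mu|=|\kappa|+k$ and $\mu_{j+1}\le\kappa_j\le\mu_j$ for all $j\ge1$. When these inequalities hold, we say that $\kappa$ *interlaces* $\mu$.

By (P1), an invariant space of polynomials is the sum of those $V_m(n)$ onto which it projects nontrivially. The same holds for tensor products, under a product of groups $G_n$. The definition and (P1) also give:

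**(P5)** The substitution $P\mapsto P(b^*\cdot\, b)$ sends $V_m(z)$ into $V_m(n)$, and its images span $V_m(n)$ if $\ell(m)\le z$. A nonzero element of $V_m(n)$ vanishes on the matrices of rank less than $\ell(m)$, but not on all positive semidefinite matrices of rank $\ell(m)$.

A *lower set* is a finite nonempty set of partitions which contains, with $m$, every $\kappa\le m$. Part i) of the next lemma is known (compare Ruitenburg (1989)). We include its short proof.

**Lemma 4.2.**

*i) The products of elements of $V_{\kappa^1}(n),\dots,V_{\kappa^c}(n)$ span $V_{\kappa^1\times\cdots\times\kappa^c}(n)$. In particular, $\times$ is associative, and $V_\kappa$ generates the ideal $\bigoplus_{m\ge\kappa}V_m$.*

*ii) Let $\ell(m)\le n$. Then $m\in\kappa^1\times\cdots\times\kappa^c$ if and only if, for some $P\in V_m(n)$, the polynomial $P(X_1+\dots+X_c)$ has a nonzero component in $\bigotimes_aV_{\kappa^a}(n)$.*

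*iii) Let $\ell(m)\le z$. The polynomials $X\mapsto D_m(y-b^*Xb)$, with $y\in H_z$ and $b\in\mathbb F^{n\times z}$, span $V_{\le m}(n)$. A product of lower sets is a lower set.*

*iv) Let $\mathcal S(m)$ be the set of tuples $(\kappa^1,\dots,\kappa^c)$ whose product contains a partition $\le m$. This set is stable under decreasing the $\kappa^a$. The restrictions of the elements of $V_{\le m}(n_1+\dots+n_c)$ to block diagonal matrices form the space*
$$\sum_{(\kappa^a)\in\mathcal S(m)}\ \bigotimes_aV_{\le\kappa^a}(n_a).$$

**Proof.** i) Expand each $K_{\kappa^a}$ in an orthonormal basis. This shows that $\prod_aK_{\kappa^a}$ is the kernel of a positive operator whose range is the span of the products. By (P2) the operator commutes with $G_n$. Hence $\prod_aK_{\kappa^a}=\sum_mc_mK_m$, where $c_m\ne0$ exactly when $V_m(n)$ lies in that span. Setting $Y=1$ identifies these $m$. The last assertion follows from (P4) with $k=1$.

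ii) The map $P\mapsto P(X_1+\dots+X_c)$ is the adjoint of multiplication for the Fischer inner product. So ii) follows from i).

iii) The translates of the elements of $V_m(z)$ span an invariant space. By ii), it contains $V_\kappa(z)$ exactly when $m\in\kappa\times\nu$ for some $\nu$. By i), this means $\kappa\le m$. So the translates span $V_{\le m}(z)$. Replacing $(y,b)$ by $(g^*yg,bg)$, we see that the span in the statement contains $P(y-b^*Xb)$ for all $P\in V_m(z)$. The first assertion now follows from (P5).

For large $z$, we have also shown that a finite nonempty set $A$ is a lower set exactly when $V_A(z)$ is invariant under translations. This property is preserved by products.

iv) Let $\mu\in\kappa^1\times\cdots\times\kappa^c$ and $\nu^a\le\kappa^a$. By i), $V_\mu$ lies in the ideal generated by $V_{\nu^1\times\cdots\times\nu^c}$. So $\nu^1\times\cdots\times\nu^c$ contains a partition $\le\mu$. This proves the stability.

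Take $z\ge|m|$. By (P5), the restrictions are spanned by the polynomials $P(\sum_ab_a^*X_ab_a)$ with $P\in V_{\le m}(z)$. They form a space invariant under $\prod_aG_{n_a}$. The matrix $b_a^*X_ab_a$ runs over all elements of $H_z$ of rank at most $n_a$. By ii) and (P5), the projection of this space onto a nonzero $\bigotimes_aV_{\kappa^a}(n_a)$ is nontrivial exactly when $(\kappa^a)\in\mathcal S(m)$. By the stability, we may replace each $V_{\kappa^a}$ in the resulting sum by $V_{\le\kappa^a}$. $\square$

We regard $H_n$ as the lower right block of $H_{n+1}$. Let $u=(t,\zeta)$ be a column with $t>0$ and $\zeta\in\mathbb F^n$. For a polynomial $P$ on $H_{n+1}$, write
$$P(uu^*+X)=\sum_\kappa P_{\kappa,u}(X),\qquad X\in H_n,\quad P_{\kappa,u}\in V_\kappa(n).$$

**Lemma 4.3.** *Fix $u$, and let $\ell(\mu)\le n+1$ and $\ell(\kappa)\le n$. The map $P\mapsto P_{\kappa,u}$ is nonzero on $V_\mu(n+1)$ if and only if $\kappa$ interlaces $\mu$. For any scalars $\gamma_\kappa$, the image of $V_\mu(n+1)$ under $P\mapsto\sum_\kappa\gamma_\kappa P_{\kappa,u}$ is the sum of the $V_\kappa(n)$ such that $\kappa$ interlaces $\mu$ and $\gamma_\kappa\ne0$.*

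**Proof.** For $X\in H_{n+1}$ and $w\in\mathbb F^{n+1}$, write $P(X+ww^*)=\sum_\kappa P^\kappa(X,w)$, with $P^\kappa(\cdot,w)\in V_\kappa(n+1)$. Then $P_{\kappa,u}$ is the restriction of $P^\kappa(\cdot,u)$ to $H_n$.

By (P5), restriction to the matrices $ww^*$ is injective on each $V_{(k)}$ and kills the other $V_\nu$. By Lemma 4.2 ii) and (P4), $P^\kappa\ne0$ for some $P\in V_\mu(n+1)$ exactly when $\kappa$ interlaces $\mu$.

Suppose that $P_{\kappa,u}=0$ for all $P\in V_\mu(n+1)$. By invariance, $P^\kappa(gXg^*,gu)=0$ for all $g\in G_{n+1}$ and $X\in H_n$. The vector $gu$ can be chosen freely outside the hyperplane $g\mathbb F^n$. So $P^\kappa(\cdot,w)$ vanishes on all matrices of rank at most $n$, for every $w$. Hence $P^\kappa=0$ by (P5). This proves the first assertion.

Every element of $G_n$ extends to an element of $G_{n+1}$ which fixes $u$. The image in the second assertion is therefore invariant under $G_n$, and (P1) concludes the proof. $\square$

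### 4.4 Removal of a minimal element

We call a function on $\mathcal P^*$ *admissible* if it is a finite sum of products of a polynomial and some $L_\chi$. Such a function $F$ is the Laplace transform of a sum of derivatives of Riesz distributions. We denote this distribution by $[F]$. By (3), admissibility is preserved under multiplication by a power of $\det\theta_{i\preceq}$ or by a polynomial in $\theta_{i\preceq}^{-1}$.

For a set $\mathcal F$ of admissible functions, let $S(\mathcal F)$ be the union of the supports of the $[F]$, $F\in\mathcal F$. It depends only on the span of $\mathcal F$, and it is closed if this span has finite dimension.

Let $v$ be a minimal element of $I$. Let $\mathcal H'\subset\mathcal H$ and $\mathcal P'$ correspond to $I'=I\setminus\{v\}$, and let $\theta'$ be the restriction of $\theta$ to $I'$. Put $U=I_{v\prec}$ and $n=|U|$, and write
$$\theta_{v\preceq}=\begin{pmatrix}\tau&\eta^*\\ \eta&\theta_U\end{pmatrix},\qquad s=\tau-\eta^*\theta_U^{-1}\eta .$$
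Then $L_\chi(\theta)=s^{-\lambda_v}L_{\chi|I'}(\theta')$.

For $u=(t,\zeta)\in\mathbb R\times\mathbb F^U$, put $q(u)=\operatorname{pr}(uu^*)\in\overline{\mathcal P}$, so that $\operatorname{tr}(\theta q(u))=u^*\theta_{v\preceq}u$. The map $q$ is proper, so its image $C$ is closed. A sum of two closed subsets of the pointed cone $\overline{\mathcal P}$ is closed. Decomposing $Te_\psi$ into columns, we obtain
$$\overline{O_\psi}=\psi(v)\,C+\overline{O_{\psi|I'}}.\tag{5}$$

**Proposition 4.4.** *Let $G$ be an admissible function of $\theta'$, $m$ a partition and $\sigma\in\mathbb C$. Put $\varepsilon=\varepsilon(m,\sigma)$, $m'=m\leftarrow\sigma$, and*
$$\Sigma=S\big(\{s^{-\sigma}P(\theta_{v\preceq}^{-1})\,G:\ P\in V_{\le m}(n+1)\}\big)\subset\mathcal H,$$
$$\Sigma'=S\big(\{(\det\theta_U)^{\varepsilon d/2}Q(\theta_U^{-1})\,G:\ Q\in V_{\le m'}(n)\}\big)\subset\mathcal H'.$$
*Then $\Sigma=\varepsilon C+\Sigma'$.*

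**Proof.** Take $z\ge\max(1,\ell(m))$. For $y\in H_z$ and $b\in\mathbb F^{(n+1)\times z}$, put
$$F=s^{-\sigma}D_m(y-b^*\theta_{v\preceq}^{-1}b)\,G(\theta').$$
We regard $F$ as a function of $(y,b,\theta)$. It is polynomial in $(y,b)$. It is therefore the Laplace transform of a distribution $\tilde R$ on $H_z\oplus\mathbb F^{(n+1)\times z}\oplus\mathcal H$, which is a finite sum of transversal derivatives of distributions on $\mathcal H$. The support of such a sum is the union of the supports of its coefficients. By Lemma 4.2 iii),
$$\operatorname{supp}\tilde R=\Sigma.$$

Let $b_0$ be the first row of $b$, and let $b_1$ consist of its other rows. We regroup the variables as
$$Y=\begin{pmatrix}y&b_0^*\\ b_0&\tau\end{pmatrix},\qquad B=(b_1\ \ \eta),\qquad Z=Y-B^*\theta_U^{-1}B.$$
The pair $(Y,B)$ lies in $\mathcal N=H_{z+1}\oplus\mathbb F^{n\times(z+1)}$, and $\tilde R$ is a distribution on $\mathcal N\oplus\mathcal H'$. The last diagonal entry of $Z$ is $s$, and the Schur complement of this entry is $y-b^*\theta_{v\preceq}^{-1}b$. Hence
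$$F=\delta_1(Z)^{-\sigma-m_1}\prod_{k=1}^z\delta_{k+1}(Z)^{m_k-m_{k+1}}\,G(\theta').\tag{6}$$

*Step 1: the case $\varepsilon=0$.* Here $-\sigma$ is an integer, $-\sigma\ge m_1$, and (6) reads $F=D_{m'}(Z)G$. This is a polynomial in $(Y,B)$. By Lemma 4.2 iii), its coefficients span the space of functions $Q(\theta_U^{-1})G$ with $Q\in V_{\le m'}(n)$. Thus $\Sigma=\Sigma'$.

*Step 2: the case $\varepsilon=1$, on the open set $X_{vv}>0$.* We first let $\sigma$ vary, keeping $G$ fixed. For real $\sigma>nd/2$, completing the square in $\zeta$ gives
$$\frac{2\pi^{-nd/2}}{\Gamma(\sigma)}\int_0^\infty\!\!\int_{\mathbb F^n}e^{-u^*\theta_{v\preceq}u}\,t^{2\sigma-1}\,d\zeta\,dt=s^{-\sigma}(\det\theta_U)^{-d/2}.$$
This identity holds for every positive definite matrix of order $n+1$ in place of $\theta_{v\preceq}$. So $r_\sigma^{n+1}$ is the image of the measure
$$2\pi^{-nd/2}\,\Gamma(\sigma)^{-1}\,t^{2\sigma-1}\,dt\,d\zeta\ r^n_{\sigma-d/2}(dX)$$
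under $(u,X)\mapsto uu^*+X$. Let $P\in V_\mu(n+1)$. We apply (P3) to $P\,r_\sigma^{n+1}$ and to each $P_{\kappa,u}\,r^n_{\sigma-d/2}$, and we obtain
$$s^{-\sigma}P(\theta_{v\preceq}^{-1})=2\pi^{-nd/2}(\det\theta_U)^{d/2}\int_0^\infty\!\!\int_{\mathbb F^n}e^{-u^*\theta_{v\preceq}u}\,Q_u(\theta_U^{-1})\,t^{2\sigma-1}\,d\zeta\,dt,\tag{7}$$
where
$$Q_u=\sum_\kappa\gamma_{\kappa\mu}(\sigma)P_{\kappa,u},\qquad\gamma_{\kappa\mu}(\sigma)=\frac{[\sigma-d/2]_\kappa}{\Gamma(\sigma)\,[\sigma]_\mu}.$$
By Lemma 4.3, only the $\kappa$ which interlace $\mu$ occur. For these, with $a_j=jd/2-\sigma$,
$$\gamma_{\kappa\mu}(\sigma)=\frac1{\Gamma(\mu_1-a_0)}\prod_{j\ge1}(\mu_{j+1}-a_j)_{\kappa_j-\mu_{j+1}}.$$
This is an entire function of $\sigma$, and
$$\gamma_{\kappa\mu}(\sigma)=0\iff a_j\in\mathbb Z\ \text{ and }\ \mu_{j+1}\le a_j<\kappa_j\ \text{ for some }j\ge0.\tag{8}$$

Put $R=[s^{-\sigma}P(\theta_{v\preceq}^{-1})G]$ and $R_u=[(\det\theta_U)^{d/2}Q_u(\theta_U^{-1})G]$. The distribution $R_u$ lives on $\mathcal H'$ and depends polynomially on $u$. After multiplication by $G$, the right side of (7) is the Laplace transform of a finite sum of convolutions of tempered distributions supported in $\overline{\mathcal P}$. Since the Laplace transform is injective,
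$$\langle R,\varphi\rangle=2\pi^{-nd/2}\int_0^\infty\!\!\int_{\mathbb F^n}\big\langle R_u,\varphi(q(u)+\cdot)\big\rangle\,t^{2\sigma-1}\,d\zeta\,dt.\tag{9}$$
If $\varphi$ has compact support in $\{X_{vv}>0\}$, the integrand has compact support in $\{t>0\}$. Both sides of (9) are then entire in $\sigma$, so (9) holds for all $\sigma$.

We return to the given $\sigma$. The map $(u,X')\mapsto q(u)+X'$ is a diffeomorphism from $\{t>0\}\times\mathcal H'$ onto $\{X_{vv}>0\}$. In these coordinates, (9) shows that the support of $R$ is the closure of $\{(u,X'):X'\in\operatorname{supp}R_u\}$.

We claim that, for each fixed $u$, the $Q_u$ obtained from all $\mu\le m$ and $P\in V_\mu(n+1)$ span $V_{\le m'}(n)$. By Lemma 4.3, we have to prove the following for $\ell(\kappa)\le n$: we have $\kappa\le m'$ if and only if $\kappa$ interlaces some $\mu\le m$ with $\gamma_{\kappa\mu}(\sigma)\ne0$.

Suppose that such a $\mu$ exists. Then $\kappa\le\mu\le m$. If (4) holds at some $j\ge1$, then $a_j$ is an integer and $a_j\ge m_{j+1}\ge\mu_{j+1}$. So (8) forces $\kappa_j\le a_j$. In all cases $\kappa\le m'$.

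Conversely, let $\kappa\le m'$, and put $\mu_{j+1}=\min(m_{j+1},\kappa_j)$ for $j\ge0$. Then $\kappa$ interlaces $\mu$, $\mu\le m$ and $\ell(\mu)\le n+1$. Suppose that the condition in (8) holds at $j$. Then $\mu_{j+1}<\kappa_j$, so $\mu_{j+1}=m_{j+1}$, and (4) holds at $j$. Since $\varepsilon=1$, we have $j\ge1$. Therefore $m_j'=a_j<\kappa_j$, a contradiction. This proves the claim, and we obtain
$$\Sigma\cap\{X_{vv}>0\}=\{q(u):t>0\}+\Sigma'.$$
The closure of this set is $C+\Sigma'$. Hence $C+\Sigma'\subset\Sigma$.

*Step 3: the case $\varepsilon=1$, absence of other points.* Suppose that $x\in\Sigma$ and $x\notin C+\Sigma'$. By Step 2, near $x$ the set $\Sigma$ is contained in $\overline{\mathcal P}\cap\{X_{vv}=0\}$, which is a subset of $\mathcal H'$. By the structure theorem for distributions supported in a subspace (Hörmander (1990), Theorem 2.3.5), the germ of $\tilde R$ at $x$ is a finite nonzero sum
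$$\sum_\alpha p_\alpha(\partial)\delta_{\mathcal N}\otimes w_\alpha .$$
Here $\delta_{\mathcal N}$ is the Dirac mass at the origin of $\mathcal N$, the $p_\alpha$ are nonzero polynomials on $\mathcal N$, and the $w_\alpha$ are linearly independent germs of distributions on $\mathcal H'$.

Embed $GL(2,\mathbb R)$ in $G_{z+1}$ on the last two indices. Let it act by $(Y,B)\mapsto(g^*Yg,Bg)$ on $\mathcal N$, and trivially on $\mathcal H'$. Then $Z$ is changed into $g^*Zg$. If $g$ is lower triangular with diagonal entries $g_1,g_2$, it preserves the domain of $F$, and by (6) it multiplies $F$ by $|g_1|^{2m_1}|g_2|^{-2\sigma}$. The adjoint action fixes $x$ and multiplies $\tilde R$ by the same factor. Since the $w_\alpha$ are independent,
$$p_\alpha(g^*Yg,Bg)=|g_1|^{2m_1}|g_2|^{-2\sigma}\,p_\alpha(Y,B).$$
The left side is a polynomial in $g_2$, so $-\sigma$ is a nonnegative integer. Moreover, $p_\alpha$ is a highest weight vector, of weight $-2\sigma-2m_1$, in a finite dimensional representation of $SL(2,\mathbb R)$. Such a weight is nonnegative, so $-\sigma\ge m_1$. Thus (4) holds with $j=0$, which contradicts $\varepsilon=1$. $\square$

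**Proof of Theorem 4.1.** We prove a more general statement. Let $A=(A_i)_{i\in I}$ be a family of lower sets, and let $\mathcal F(\chi,A)$ be the span of the functions
$$L_\chi(\theta)\prod_{i\in I}P_i(\theta_{i\preceq}^{-1}),\qquad P_i\in V_{A_i}(|I_{i\preceq}|).$$
Define a $(\chi,A)$-flow as in Definition 4.2, with the additional factor $A_j$ in the product of condition (a). We claim that $S(\mathcal F(\chi,A))$ is the union of the $\overline{O_\psi}$ over the types of the $(\chi,A)$-flows. The theorem is the case where every $A_i=\{0\}$.

We use induction on $|I|$. The case $I=\emptyset$ is trivial. Let $v$ be minimal. Since $A_v$ is a lower set, $V_{A_v}=\sum_{m\in A_v}V_{\le m}$. For $m\in A_v$, we apply Proposition 4.4 with $\sigma=\lambda_v$ to each function
$$G=L_{\chi|I'}\prod_{i\ne v}P_i(\theta_{i\preceq}^{-1}).$$
By (3), $(\det\theta_U)^{\varepsilon d/2}L_{\chi|I'}=L_{\chi'}$, where $\lambda_j'=\lambda_j-\varepsilon d/2$ for $j\succ v$ and $\lambda_j'=\lambda_j$ otherwise. The matrix $\theta_U^{-1}$ is block diagonal, with blocks $\theta_{k\preceq}^{-1}$ for $v\lessdot k$. By Lemma 4.2 iv) and i),
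$$S(\mathcal F(\chi,A))=\bigcup_{m\in A_v}\ \bigcup_{(\kappa^k)\in\mathcal S(m\leftarrow\lambda_v)}\Big(\varepsilon(m,\lambda_v)\,C+S(\mathcal F(\chi',A'))\Big).\tag{10}$$
Here $A_k'=A_k\times\{\nu:\nu\le\kappa^k\}$ for $v\lessdot k$, and $A_k'=A_k$ for the other $k\in I'$. These are lower sets by Lemma 4.2 iii), so the induction hypothesis applies to $(\chi',A')$.

A $(\chi,A)$-flow restricts to a $(\chi',A')$-flow on $I'$, with $m=m^v$ and $\kappa^k=\kappa^{vk}$. Conversely, take a $(\chi',A')$-flow for one of the terms of (10). Condition (a) at each cover $k$ of $v$ is realized with some $\nu^k\le\kappa^k$, and $(\nu^k)$ is again in $\mathcal S(m\leftarrow\lambda_v)$. Setting $m^v=m$, $\psi(v)=\varepsilon(m,\lambda_v)$ and $\kappa^{vk}=\nu^k$, we obtain a $(\chi,A)$-flow. The claim now follows from (10) and (5). $\square$

## 5. Two examples

### 5.1 Littlewood–Richardson coefficients

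The products of partitions cannot be avoided in Theorem 4.1, even when the order has only one branching.

Let $\mathbb F=\mathbb C$, and let $\alpha,\beta,\mu$ be nonzero partitions with $|\mu|=|\alpha|+|\beta|$. Let $I$ consist of a chain, the trunk, and of two mutually incomparable chains above it, the branches. The trunk has $\ell(\mu)$ elements, on which $\chi$ takes the values $-\mu_{\ell(\mu)},\dots,-\mu_1$ from bottom to top. The first branch consists of consecutive blocks of sizes $1,2,\dots,\ell(\alpha)$, and $\chi$ takes the value $k(k+1)/2-\alpha_k$ on the $k$th block. The second branch is built in the same way from $\beta$. Let $\omega$ be $0$ on the trunk and $1$ on the branches.

**Corollary 5.1.** *The support of $R_\chi$ is contained in $\overline{O_\omega}$. It is equal to $\overline{O_\omega}$ if and only if the Littlewood–Richardson coefficient $c^\mu_{\alpha\beta}$ is nonzero.*

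**Proof.** Going up the trunk, we see that every flow has type $0$ there. The partition $m\leftarrow\sigma$ at the top of the trunk is $\le\mu$, and it can be made equal to $\mu$. By Theorem 4.1 and Corollary 3.3 i), the support lies in $\overline{O_\omega}$, with equality exactly when $\omega$ is the type of a flow.

Let $\kappa$ be the partition entering the first branch. We show that the flow can be continued with type $1$ on the whole branch if and only if $\kappa\ge\alpha$. Label the elements of the $k$th block by $i=k-1,\dots,0$, from bottom to top. If the type is $1$ on the earlier elements of the branch, then at the element $i$ of this block we have
$$a_j=\alpha_k-1+j-i.$$

Suppose that $\kappa\ge\alpha$, and pass on the whole of $m\leftarrow\sigma$ at each step. The inequalities $m_j\ge\alpha_j$, $j\ge k$, persist through the $k$th block. Indeed, for $j\le i$ they give $a_j<\alpha_k\le m_{j+1}$, so (4) fails, and in particular $\varepsilon=1$. For $j>i$, a part can only be lowered to $a_j\ge\alpha_k$.

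Suppose now that $\kappa_k<\alpha_k$ for some $k$ and that the type is $1$ on the branch. Then the partitions can only decrease along the branch. At the element $i=k-1$ of the $k$th block we have $m_{i+1}\le\alpha_k-1=a_i$. Whenever this inequality holds with $i\ge1$, the $i$th part of $m\leftarrow\sigma$ is at most $\alpha_k-1$, so it holds again at the element $i-1$. At $i=0$ it gives $\varepsilon=0$, a contradiction.

Thus $\omega$ is a type exactly when, for some $\kappa\ge\alpha$ and $\kappa'\ge\beta$, the set $\kappa\times\kappa'$ contains a partition $\le\mu$. Comparing sizes, we see that this means $\mu\in\alpha\times\beta$, that is, $c_{\alpha\beta}^\mu\ne0$. $\square$

### 5.2 Dependence on the multiplication

By Section 3, the orbits contained in the support of a positive $R_\chi$ are determined by $\chi$ and the numbers $n_{ij}$. We show that this fails without positivity.

Let $I=\{1\prec2\prec3\}$. Any bilinear map $\mathcal A_{32}\times\mathcal A_{21}\to\mathcal A_{31}$ of Euclidean spaces with $\|xy\|=\|x\|\,\|y\|$ defines a Vinberg algebra on $I$ (Vinberg (1963)). Let $(e_a)$ and $(f_c)$ be orthonormal bases of $\mathcal A_{32}$ and $\mathcal A_{21}$, and put
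$$N(b)=\sum_{a,c}(b,e_af_c)^2,\qquad b\in\mathcal A_{31}.$$
Let $p=n_{32}$, and let $\mathcal P'$ be the Lorentz cone indexed by $\{2,3\}$.

**Proposition 5.2.** *Let $\chi=(-1,\lambda,p/2)$ with $\lambda>0$. If $N(b)=2\lambda\|b\|^2$ for all $b\in\mathcal A_{31}$, then $\operatorname{supp}R_\chi$ is the boundary of $\mathcal P'$. Otherwise it is $\overline{\mathcal P'}$.*

**Proof.** Put $\xi=\theta_{32}/\theta_{33}$, $s=\theta_{22}-\|\theta_{32}\|^2/\theta_{33}$ and $L=s^{-\lambda}\theta_{33}^{-p/2}$. Solving $\theta=T^*T$ gives
$$L_\chi=\Big(\theta_{11}-\frac{\|\theta_{31}\|^2}{\theta_{33}}-\frac{\|\theta_{21}-\xi^*\theta_{31}\|^2}{s}\Big)L.$$
This is a polynomial in $(\theta_{11},\theta_{21},\theta_{31})$. So the support of $R_\chi$ is the union of the supports obtained by fixing these three variables.

Let $u=(t,\zeta)$, with $t>0$ and $\zeta\in\mathcal A_{32}$. Then $uu^*$ is on the boundary of $\mathcal P'$, and $\operatorname{tr}(\theta' (uu^*))=st^2+\theta_{33}\|\zeta+t\xi\|^2$. A Gaussian integration gives
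$$M:=\frac{2\pi^{-p/2}}{\Gamma(\lambda+1)}\iint e^{-\operatorname{tr}(\theta'(uu^*))}\,\|t\theta_{21}+\zeta^*\theta_{31}\|^2\,t^{2\lambda-1}\,d\zeta\,dt=\Big(\frac{\|\theta_{21}-\xi^*\theta_{31}\|^2}{s}+\frac{N(\theta_{31})}{2\lambda\theta_{33}}\Big)L.$$
Therefore
$$L_\chi=\theta_{11}L-M+\Big(\frac{N(\theta_{31})}{2\lambda}-\|\theta_{31}\|^2\Big)\frac L{\theta_{33}}.$$
The function $M$ is the Laplace transform of a measure on the boundary of $\mathcal P'$. By Theorem 2.1, $L$ corresponds to a measure whose support is this boundary, and $L/\theta_{33}$ to a measure whose support is $\overline{\mathcal P'}$. The result follows. $\square$

Take $n_{21}=n_{32}=2$, $n_{31}=4$ and $\chi=(-1,\tfrac12,1)$. For the tensor product $\mathbb R^2\times\mathbb R^2\to\mathbb R^2\otimes\mathbb R^2$, we have $N(b)=\|b\|^2$, and the support is the boundary of $\mathcal P'$. For the complex multiplication $\mathbb C\times\mathbb C\to\mathbb C\subset\mathbb C\oplus\mathbb R^2$, the form $N$ is degenerate, and the support is $\overline{\mathcal P'}$. The two algebras have the same order, the same dimensions and the same Gindikin set.
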